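# Optimal Spectral Convergence Rates for Complexon Shift Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexon shift operator (CSO) describes signal processing on large simplicial complexes, and its eigenvalues are known to be continuous in the cut distance. In this paper, we determine how far this continuity can be improved. We show that for $k\ge2$, the largest change of the $k$-th positive or negative eigenvalue of the $d$-dimensional CSO within cut distance $\varepsilon\le1$ is
$$\min\Big\{\frac1{d\sqrt k},\ \sqrt{\frac\varepsilon d},\ \varepsilon+\frac{\varepsilon^{1/2}}{d^{3/4}}+\frac{\varepsilon^{1/3}}{d\,k^{1/6}}\Big\}$$
up to absolute constant factors. In high dimension this rate has cube-root and linear regimes, which have no counterpart for graphons. We also find the optimal rates for the two extreme eigenvalues. For the Fourier coefficients of arbitrary unit signals, we find the optimal rate at a simple eigenvalue with a prescribed gap of at most a small constant times $1/(d\sqrt k)$. The lower bounds come from explicit complexons and are also attained by simplicial complexes.

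## I. Introduction

Graphon signal processing explains why a filter designed on one large graph can be reused on a similar one [3]. It rests on the continuity of graphon spectra in the cut distance [4]. This result has been developed in two directions.

The first direction is higher-order structure. Complexons were introduced in [2] as limits of simplicial complexes. Zhang, Jian, Ji, Tay and Wen [1] attached a CSO to each dimension $d$ of a complexon. They proved convergence of its eigenvalues and, for bandlimited signals on non-derogatory complexons, of its Fourier transform. Backhausz, Kuehn, van der Niet and Zucal [5] proved spectral convergence for adjacency and Laplacian matrices of hypergraphs. Both works reduce the problem to a marginal graphon, and these convergence statements are qualitative.

The second direction is quantitative. Lovász asked for the best bound on the spectral difference of two graphs at cut distance $\varepsilon$. Nikiforov [6] obtained $O(\sqrt\varepsilon)$ from a tight inequality between the operator norm and the cut norm; see also [7, Appendix E]. Applied to the marginal graphon, this gives $O(\sqrt\varepsilon)$ for every CSO, which is the best earlier bound that we know.

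However, the reduction forgets that the kernel is a marginal of a bounded symmetric function of $d+1$ variables. This forces the $k$-th eigenvalue, for $k\ge2$, to be $O(1/(d\sqrt k))$. Hence the graphon bound is informative only when $\varepsilon\ll1/(d^2k)$.

In this work, we answer Lovász's question for the CSO up to absolute constants, in all three parameters at once. For fixed $d$ and $k$ the answer has the known order $\sqrt\varepsilon$. What is new is the joint dependence. Our contributions are the following:

- We find the worst-case modulus of continuity of every eigenvalue in every dimension. It has up to five regimes.
- For $k\ge2$, we show that the $k$-th eigenvalue is guaranteed to transfer on its scale $1/(d\sqrt k)$ exactly when $\varepsilon\ll1/(d\sqrt k+k\sqrt d)$.
- We find the worst-case modulus of a Fourier coefficient over all unit signals, for spectral gaps up to a small constant times $1/(d\sqrt k)$.
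- We construct examples for all the lower bounds and realize them by simplicial complexes.

Section II fixes notation, and Section III describes the structure of the CSO. Section IV states the rates, and Section V gives the examples. The remaining proofs are in the appendices.

## II. Preliminaries

In this section, we recall the objects of [1], [2]. Throughout, $d\ge1$ and $r=d+1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### A. Complexon and Cut Distance

The $d$-dimensional component of a complexon is a symmetric measurable function $W:[0,1]^r\to[0,1]$. Only this component enters the CSO at dimension $d$, so we call it a complexon too.

For a bounded function $U$ on $[0,1]^r$, let
$$\|U\|_\square=\sup_{X_1,\dots,X_r}\Big|\int_{X_1\times\dots\times X_r}U\Big|,$$
where the $X_j$ are Borel sets. By multilinearity, their indicators may be replaced by arbitrary $[0,1]$-valued functions.

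The labeled cut distance is $\|W-W'\|_\square$. The cut distance $\delta_{\square,d}(W,W')$ is its infimum over measure-preserving relabelings of $W'$.

An $N$-vertex simplicial complex $F$ induces a complexon $W_F$. Divide $[0,1]$ into $N$ equal intervals, one per vertex. Then $W_F$ is $1$ on the cells that correspond to $d$-simplices and $0$ elsewhere.

### B. Complexon Shift and Fourier Transform

For bounded symmetric $U$, let $T_U$ be the operator on $L^2([0,1])$ with kernel
$$\overline U(x,y)=\int U(x,y,z_1,\dots,z_{d-1})\,dz .$$
The CSO of $W$ is $T_W$. For $W_F$, the kernel at two distinct vertices is $(d-1)!/N^{d-1}$ times the number of $d$-simplices containing both.

We list the eigenvalues of $T_W$ with multiplicity, filling in zeros when necessary:
$$\lambda_1(W)\ge\lambda_2(W)\ge\dots\ge0\ge\dots\ge\lambda_{-2}(W)\ge\lambda_{-1}(W).$$
They are invariant under relabeling. We always write $k=|i|$ for an index $i\ne0$.

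If $\varphi_i$ is a unit eigenfunction for $\lambda_i(W)$, the $i$-th Fourier coefficient of a signal $X$ is $\langle X,\varphi_i\rangle$. We write $f\otimes g$ for the operator with kernel $f(x)g(y)$.

## III. Block Structure of the Complexon Shift

In this section, we isolate what distinguishes a CSO from a general graphon operator. Let $P$ be the orthogonal projection onto the mean-zero functions. The three blocks of $T_U$ are
$$p_U=\int U,\qquad w_U=PT_U1,\qquad B_U=PT_UP .$$

**Proposition 1.** *Every complexon satisfies $\lambda_{-1}(W)\ge-1/d$. For $k\ge2$,*
$$|\lambda_i(W)|\le\frac1{\sqrt{2d(d+1)(k-1)}}. \tag{1}$$
*If $k\ge2$ and $\lambda=\lambda_i(W)\ne0$, then every $u\in L^2([0,1])$ satisfies*
$$\langle u,1\rangle^2\le\frac3{d^2\sqrt k\,|\lambda|}\Big(\|u\|^2+\frac{\|u\|\,\|T_Wu\|}{|\lambda|}\Big). \tag{2}$$

*Proof.* See Appendix A.

For $d=1$, (1) is the graph bound of [8]. Inequality (2) says that an eigenfunction with $k\ge2$ is almost orthogonal to the constants, unless its eigenvalue is very small.

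Next, we bound the blocks of a perturbation. Put
$$\alpha=\varepsilon+\frac{\varepsilon^{1/2}}{d^{3/4}},\qquad\beta=\sqrt{\frac\varepsilon d}.$$

**Proposition 2.** *If $U$ is symmetric, $|U|\le1$ and $\|U\|_\square\le\varepsilon$, then*
$$|p_U|\le\varepsilon,\qquad\|w_U\|\lesssim\varepsilon+\beta,\qquad\|B_U\|\lesssim\alpha .$$
*In particular, $\|T_U\|\lesssim\varepsilon+\beta$.*

*Proof.* See Appendix B.

The block $w_U$ moves an eigenvalue in proportion to the mean of its eigenfunction. The bound on this mean in (2) decreases as the eigenvalue grows. This feedback produces the cube root below.

## IV. Convergence Rates

In this section, we give optimal quantitative versions of the eigenvalue and Fourier convergence studied in [1].

**Definition 1.** For $0<\varepsilon\le1$, let
$$\omega_{d,i}(\varepsilon)=\sup\{|\lambda_i(W)-\lambda_i(W')| : \delta_{\square,d}(W,W')\le\varepsilon\}.$$

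**Theorem 1 (Eigenvalues).** *For all $d\ge1$ and $0<\varepsilon\le1$,*
$$\omega_{d,1}(\varepsilon)\asymp\varepsilon+\sqrt{\frac\varepsilon d},\qquad\omega_{d,-1}(\varepsilon)\asymp\min\Big\{\frac1d,\sqrt{\frac\varepsilon d}\Big\},$$
*and for all $k\ge2$,*
$$\omega_{d,\pm k}(\varepsilon)\asymp\min\Big\{\frac1{d\sqrt k},\ \sqrt{\frac\varepsilon d},\ \varepsilon+\frac{\varepsilon^{1/2}}{d^{3/4}}+\frac{\varepsilon^{1/3}}{d\,k^{1/6}}\Big\}. \tag{3}$$

*Proof.* See Appendix C.

For $2\le k\le d$, the regimes of (3) are as follows.

| Range of $\varepsilon$ | Order of $\omega_{d,\pm k}(\varepsilon)$ |
|---|---|
| $\varepsilon\le k^{-1}d^{-3}$ | $\varepsilon^{1/2}d^{-1/2}$ |
| $k^{-1}d^{-3}\le\varepsilon\le k^{-1}d^{-3/2}$ | $\varepsilon^{1/3}d^{-1}k^{-1/6}$ |
| $k^{-1}d^{-3/2}\le\varepsilon\le d^{-3/2}$ | $\varepsilon^{1/2}d^{-3/4}$ |
| $d^{-3/2}\le\varepsilon\le d^{-1}k^{-1/2}$ | $\varepsilon$ |
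| $d^{-1}k^{-1/2}\le\varepsilon\le1$ | $d^{-1}k^{-1/2}$ |

Taking $\varepsilon=1$ in (3) also shows that (1) has the correct order for all $d$ and all $k\ge2$.

**Corollary 1.** *Along any sequence of parameters $d\ge1$, $k\ge2$ and $\varepsilon\in(0,1]$, we have $d\sqrt k\,\omega_{d,\pm k}(\varepsilon)\to0$ if and only if $\varepsilon(d\sqrt k+k\sqrt d)\to0$.*

*Proof.* Let $t=\varepsilon(d\sqrt k+k\sqrt d)$. By (3),
$$d\sqrt k\,\omega_{d,\pm k}(\varepsilon)\asymp\min\big\{1,\ \sqrt{\varepsilon dk},\ \varepsilon d\sqrt k+(\varepsilon k\sqrt d)^{1/2}+(\varepsilon k)^{1/3}\big\}.$$
Since $\varepsilon k\le t\le2\varepsilon dk$, this lies between constant multiples of $\min\{1,t\}$ and $t^{1/3}$. ∎

To compare Fourier coefficients, we need a spectral gap.

**Definition 2.** A nonzero eigenvalue is *$\gamma$-separated* if it is simple and has distance at least $\gamma$ from the rest of the spectrum, including $0$. Let $\Omega_{d,i}(\varepsilon,\gamma)$ be the supremum of
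$$\min_\pm\ \sup_{\|X\|=1}|\langle X,\varphi\rangle\pm\langle X,\varphi'\rangle|=\min_\pm\|\varphi\pm\varphi'\|$$
over all $W,W'$ such that $\|W-W'\|_\square\le\varepsilon$ and $\lambda_i(W)$ is $\gamma$-separated. Here $\varphi$ and $\varphi'$ range over the unit eigenfunctions for $\lambda_i(W)$ and $\lambda_i(W')$.

For $g>0$, put
$$\kappa(g)=\begin{cases}1,&k=1,\\ \min\{1,(d^2\sqrt k\,g)^{-1/2}\},&k\ge2.\end{cases}$$

**Theorem 2 (Fourier coefficients).** *There is an absolute constant $c_0>0$ such that for all $d\ge1$, $i\ne0$, $0<\varepsilon\le1$ and $0<\gamma\le c_0/(d\sqrt k)$,*
$$\Omega_{d,i}(\varepsilon,\gamma)\asymp\min\Big\{1,\ \frac1\gamma\Big(\varepsilon+\frac{\varepsilon^{1/2}}{d^{3/4}}+\kappa(\gamma)\sqrt{\frac\varepsilon d}\Big)\Big\}.$$

*Proof.* See Appendix D.

For $i\ne1$, Proposition 1 shows that no gap exceeds a constant times $1/(d\sqrt k)$. Thus the range of $\gamma$ is complete up to a constant factor. The upper bound requires no bandlimit. The lower bound ranges over all unit signals, and we do not claim it for bandlimited ones.

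**Proposition 3.** *The lower bounds in Theorems 1 and 2 remain valid when $W'$ must be induced by a finite $d$-dimensional simplicial complex, and the labeled cut distance must be at most $\varepsilon$ in every dimension $1,\dots,d$.*

*Proof.* See Appendix E.

## V. Examples

In this section, we construct the complexons used in the lower bounds. All are step functions on finitely many intervals. We write $E=T_{W'}-T_W$.

### A. Moving an Example to a Prescribed Index

The examples for $k\ge2$ are built at index $2$ or $-1$. We then insert eigenvalues in front of the relevant one. As in [8], they come from an orthogonal matrix with small entries.

**Lemma 1.** *Let $H,O\subseteq[0,1]$ be disjoint finite unions of intervals. Suppose that the step complexons $W,W'$ take values in $[1/4,3/4]$ whenever two arguments lie in $H$ and the others lie in $O$. For every $n\ge1$, after a common relabeling, one can add the same function to both so that each CSO gains an orthogonal summand with nonzero eigenvalues*
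$$\pm\frac{|H|\,|O|^{r-2}}{4\sqrt{8n}},$$
*each of multiplicity $n$.*

*Proof.* Subdivide the intervals so that each point carries an independent uniform label $(a,u,v)\in\mathbb Z_n\times\{0,1\}\times\{\pm1\}$. The Hartley matrix
$$J_{aa'}=n^{-1/2}\big(\cos(2\pi aa'/n)+\sin(2\pi aa'/n)\big)$$
is symmetric and orthogonal. On pairs of labels, define
$$Z=\sqrt{n/2}\;J_{aa'}\,\mathbf 1_{u\ne u'}\,vv'.$$
Then $|Z|\le1$, and every row of $Z$ has mean zero. As a tensor product, its integral operator has nonzero eigenvalues $\pm1/\sqrt{8n}$, each $n$ times.

When two arguments lie in $H$ and the others lie in $O$, add $Z/4$ evaluated at the labels of those two arguments. The values stay in $[0,1]$. Integrating either label gives zero. Hence the added marginal is $|O|^{r-2}Z/4$ on $H\times H$ and zero elsewhere. It annihilates all label-independent functions, which include the ranges of the original CSOs. ∎

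For $k\ge2$, let $i_0=2$ if $i>0$ and $i_0=-1$ if $i<0$. By *padding* we mean applying Lemma 1 with $n=k-|i_0|$, or doing nothing if $n=0$. The inserted eigenvalues have modulus at least
$$\lambda_{\rm pad}=\frac{|H|\,|O|^{r-2}}{4\sqrt{8k}}.$$
Counting eigenvalues of the relevant sign gives two facts.

- **(P1)** If $\lambda_{i_0}(W)=0$ and $|\lambda_{i_0}(W')|\ge t$, then after padding $\lambda_i(W)=0$ and $|\lambda_i(W')|\ge\min\{t,\lambda_{\rm pad}\}$.
- **(P2)** If $\lambda_{i_0}(W)$ is $\gamma$-separated and $|\lambda_{i_0}(W)|+\gamma\le\lambda_{\rm pad}$, then after padding it is $\gamma$-separated and has index $i$.

### B. Two Dense Examples

Let $\theta=r^{-1/2}$. For a mean-zero step function $\xi$ with values $\pm1$, put
$$V_\xi=\cos^r\theta-\cos\Big(\theta\sum_{j=1}^r\xi(x_j)\Big).$$
Integrating out $r-2$ variables gives
$$T_{V_\xi}=\sigma\,\xi\otimes\xi,\qquad\sigma=\cos^{r-2}\theta\,\sin^2\theta\asymp1/d,$$
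where we used $\cos^r\theta\ge1-r\theta^2/2=1/2$. Moreover,
$$\|V_\xi\|_\square\le\theta^2,\qquad\Big\|\sin\Big(\theta\sum_{j=1}^{r-1}\xi(x_j)\Big)\Big\|_\square\le\theta. \tag{4}$$

To prove (4), multilinearity lets us assume that each test set is $[0,1]$ or a level set of $\xi$. Suppose that $n$ of them are level sets, with signs summing to $l$. The two integrals then have modulus at most
$$2^{-n}|\cos^n\theta-\cos l\theta|\le2^{-n}n^2\theta^2/2\le\theta^2\quad\text{and}\quad2^{-n}|\sin l\theta|\le\theta .$$

Both examples have the form
$$W=\tfrac12+aV_\xi,\qquad W'=W+U,\qquad|a|\le\tfrac1{16},\quad|U|\le\tfrac18 .$$
All values lie in $[1/4,3/4]$. We may therefore pad with $|H|=1/r$ and $O=H^c$, so that $\lambda_{\rm pad}\asymp1/(d\sqrt k)$.

**Example 1.** Choose a mean-zero sign function $\zeta$ with $\langle\xi,\zeta\rangle=1/2$, and let
$$U=\pm\tfrac1{16}\min\{1,r\varepsilon\}\,V_\zeta .$$
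By (4), $\|U\|_\square\le\varepsilon$. The operator $E$ is a multiple of $\zeta\otimes\zeta$, of either sign, and $\|E\|\asymp\min\{1/d,\varepsilon\}$. Let $\psi$ be the normalization of $\zeta-\xi/2$.

**Example 2.** Let $A$ have measure $\min\{1,\varepsilon\sqrt r\}/r$. Let $\chi$ equal $\pm1$ on the two halves of $A$ and $0$ elsewhere. Take $\xi$ to have mean zero on each level set of $\chi$, and let
$$U=\frac18\sum_{j=1}^r\chi(x_j)\Big(\prod_{l\ne j}\mathbf 1_{A^c}(x_l)\Big)\sin\Big(\theta\sum_{l\ne j}\xi(x_l)\Big).$$
At most one summand is nonzero at any point. By (4), $\|U\|_\square\le r|A|\theta\le\varepsilon$.

The summands with $j\ge3$ have zero marginal. With $\xi_0=\xi\mathbf 1_{A^c}$, the other two give
$$E=\tfrac18\big((1-|A|)\cos\theta\big)^{r-2}\sin\theta\;(\chi\otimes\xi_0+\xi_0\otimes\chi).$$
Its nonzero eigenvalues are $\pm\|E\|$, where
$$\|E\|\asymp\theta\sqrt{|A|}\asymp\min\{1/d,\ \varepsilon^{1/2}d^{-3/4}\}.$$
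Let $\psi=\chi/\|\chi\|$.

For either prescribed sign, the better of these two examples has an eigenvalue of $E$ of that sign and of modulus $\|E\|$. It also satisfies
$$E1=0,\qquad\|E\|\gtrsim\min\{1/d,\alpha\},\qquad T_W\psi=0,\qquad|\langle E\psi,\xi\rangle|\gtrsim\|E\|. \tag{5}$$

### C. Two Examples with Hubs

For $\mu,\eta\in[0,1]$, partition $[0,1]$ into intervals $O,H,A$ whose lengths are in the ratio $1:\mu/r:\eta/r$. Put
$$\rho=|O|^{r-1}\in[e^{-2},1],\qquad\nu=\frac{r-2}r,\qquad\nu_2=\frac1{r^2}\binom{r-2}2\le\frac{\nu^2}2 .$$
Define a symmetric function $V$ according to its arguments outside $O$:

- $V=v_0$ if there are none;
- $V=v_1$ if there is exactly one, and it lies in $H$;
- $V=v_2$ if there are exactly two, and both lie in $H$;
- $V=v_3$ if there is exactly one, and it lies in $A$;
- $V=0$ otherwise.

The fourth case has measure at most $\eta$. On the normalized indicators of $O,H,A$, direct integration gives
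$$T_V=\rho\begin{pmatrix}v_0+\nu\mu v_1+\nu_2\mu^2v_2+\nu\eta v_3&\sqrt{\mu/r}\,(v_1+\nu\mu v_2)&\sqrt{\eta/r}\,v_3\\ \sqrt{\mu/r}\,(v_1+\nu\mu v_2)&(\mu/r)v_2&0\\ \sqrt{\eta/r}\,v_3&0&0\end{pmatrix}. \tag{6}$$
The operator vanishes on their orthogonal complement. An empty interval is omitted.

**Example 3.** Let $\mu,\eta\le1/r$, $v_0=v_2=0$ and $v_1=1$. Let $W$ and $W'$ be the functions $V$ with $v_3=0$ and $v_3=1$, respectively. Then $\|W-W'\|_\square\le\eta$.

We will use the following fact. If $0\le t\le g$ and $g>0$, the matrix $\left(\begin{smallmatrix}t&g\\g&0\end{smallmatrix}\right)$ has one eigenvalue of each sign, both with modulus in $[g/2,2g]$. By its second row, its unit eigenvectors have first coordinate of modulus at least $1/\sqrt5$.

**Example 4.** Let $1/r\le\mu\le1$, $0<\eta\le\mu^3/4$ and $|a|\le1/4$. Set
$$v_2=1,\qquad v_1=(1-\nu)\mu,\qquad v_0=\mu^2\big(1+a-\nu(1-\nu)-\nu_2\big)-\nu\eta v_3 .$$
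Since $\nu(1-\nu)+\nu_2\le1/2$, we have $0\le v_0\le5/4$ for $v_3\in\{0,1\}$. Let $W$ and $W'$ be the functions $V/2$ with $v_3=0$ and $v_3=1$, respectively. They are complexons, and $\|W-W'\|_\square\le\|W-W'\|_1\le\eta$.

Put $L=\sqrt{r\mu}\ge1$ and $\tau=\sqrt{\eta/\mu^3}\le1/2$. By (6),
$$T_W=\frac{\rho\mu}{2r}M(a,0),\qquad T_{W'}=\frac{\rho\mu}{2r}M(a,\tau),\qquad M(a,\tau)=\begin{pmatrix}(1+a)L^2&L&L\tau\\L&1&0\\L\tau&0&0\end{pmatrix}. \tag{7}$$
Both complexons equal $1/2$ where padding takes place. We may therefore pad with these sets $H,O$, and $\lambda_{\rm pad}\asymp\mu/(r\sqrt k)$.

## VI. Conclusion

We determined the worst-case rate of eigenvalue convergence for the CSO, up to absolute constants, in every dimension and at every index. We did the same for Fourier coefficients of unit signals, in the stated range of spectral gaps. Higher dimension makes the non-leading spectrum smaller and, in absolute terms, more stable. On the natural scale of that spectrum, however, transferability requires a cut distance that shrinks with the dimension. Any better guarantee needs additional assumptions on the complexes or the signals.

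## Appendix A: Proof of Proposition 1

For a unit function $f$, the bounds $0\le W\le1$ give
$$0\le\int W\Big(\sum_jf(x_j)\Big)^2\le r+r(r-1)\langle f,T_Wf\rangle .$$
Hence $\lambda_{-1}(W)\ge-1/d$.

Write $T=T_W$, $p=p_W$ and $B=B_W$, and let $b$ be the Hilbert–Schmidt norm of $B$. We use the orthogonality behind the Hoeffding decomposition [9]. The kernel $B(x,y)$ has mean zero in each variable. Thus the functions $1$ and $B(x_j,x_l)$, $j<l$, are orthogonal on $[0,1]^r$. Also $\int W\,B(x_j,x_l)=b^2$. Bessel's inequality gives
$$\binom r2b^2\le\int W^2-p^2\le p(1-p). \tag{8}$$

The operator $B$ is the compression of $T$ to a subspace of codimension one. By interlacing,
$$|\lambda_{\pm k}(W)|\le b/\sqrt{k-1}. \tag{9}$$
Together with $p(1-p)\le1/4$, this proves (1).

For (2), put $m=\langle u,1\rangle$. Expanding $\langle u,Bu\rangle=\langle u-m,T(u-m)\rangle$ yields
$$pm^2=\langle u,Bu\rangle-\langle u-2m,Tu\rangle .$$
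Now $\|u-2m\|=\|u\|$, and $|\lambda|\le b$ by (9). Hence
$$pm^2\le b\big(\|u\|^2+\|u\|\,\|Tu\|/|\lambda|\big).$$
Finally, (8) and (9) give $p>0$ and
$$\frac bp\le\frac2{d^2b}\le\frac3{d^2\sqrt k\,|\lambda|}.\qquad∎$$

## Appendix B: Proof of Proposition 2

The bound on $p_U$ is immediate. For the other two, we approximate sums of one-variable functions by combinations of products. The dyadic summation follows the pattern of the $J$-method of real interpolation [10].

Regard $x_1,\dots,x_r$ as independent uniform variables. Let $\|G\|_*$ be the infimum of $\sum_l|a_l|$ over the finite representations
$$G=\sum_la_l\prod_jf_{l,j}(x_j),\qquad0\le f_{l,j}\le1 .$$
If $G$ and $G'$ depend on disjoint sets of variables, then
$$|\mathbb E[UGG']|\le\min\{\varepsilon\|G\|_*\|G'\|_*,\ \|G\|_1\|G'\|_1\}. \tag{10}$$

By splitting into positive and negative parts, it suffices to bound $\langle w_U,f\rangle$ and $\langle f,B_Uf'\rangle$ for nonnegative, nonconstant $f,f'$ of norm at most $1$. Let $q=\lfloor r/2\rfloor\asymp d$, and put
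$$S=q^{-1/2}\sum_{j=1}^q(Pf)(x_j),\qquad S'=q^{-1/2}\sum_{j=q+1}^{2q}(Pf')(x_j).$$
Then
$$\mathbb E[US]=\sqrt q\,\langle w_U,f\rangle,\qquad\mathbb E[USS']=q\,\langle f,B_Uf'\rangle. \tag{11}$$
Also $\mathbb ES^2\le1$ and $S\ge-\sqrt q$. For $t\ge0$,
$$e^{-tS}=e^{t\sqrt q\int f}\prod_{j\le q}e^{-tf(x_j)/\sqrt q},\qquad\text{so}\qquad\|e^{-tS}\|_*\le e^{t\sqrt q}. \tag{12}$$

**Decomposition of $S$.** Let $h(u)=\frac32-2e^{-u}+\frac12e^{-2u}$. This function is bounded on $[-1,\infty)$, with $h(0)=h''(0)=0$ and $h'(0)=1$. Therefore
$$|h(u)-u|\lesssim\min\{|u|^3,|u|\}\qquad(u\ge-1). \tag{13}$$
Put $\Lambda(x)=\min\{x,1/x\}$, with $\Lambda(0)=0$. For $j\ge0$, define
$$t_j=2^{-j}q^{-1/2},\qquad G_j=\frac{h(t_jS)}{t_j},\qquad D_j=G_{j+1}-G_j,\qquad b_j^2=\mathbb E\big[S^2\Lambda(t_j|S|)\big].$$
We have $\sum_jb_j^2\le4$ and $0<b_{j+1}^2\le2b_j^2$. By (13), $\|S-G_j\|_1\lesssim t_jb_j^2$. Hence $S=G_0+\sum_jD_j$, with absolute convergence in $L^1$. By (12) and (13),
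$$\|G_0\|_*\lesssim\sqrt q,\qquad\|G_0\|_1\lesssim1,\qquad\|D_j\|_*\lesssim1/t_j,\qquad\|D_j\|_1\lesssim t_jb_j^2 .$$

Let $s_j=t_jb_j$. Since $s_{j+1}\le s_j/\sqrt2$, summing two geometric series gives
$$\sup_{z>0}\sum_j\Lambda(zs_j)\lesssim1. \tag{14}$$
As $b_j\le1$, it follows that for every $z>0$,
$$\sum_j\min\{z/t_j,\ t_jb_j^2\}=\sqrt z\sum_jb_j\Lambda(s_j/\sqrt z)\lesssim\sqrt z. \tag{15}$$

**The block $w_U$.** Apply (10) with $G'=1$, and (15) with $z=\varepsilon$. We obtain $|\mathbb E[US]|\lesssim\varepsilon\sqrt q+\sqrt\varepsilon$. By (11), $\|w_U\|\lesssim\varepsilon+\beta$.

**The block $B_U$.** Decompose $S'$ in the same way, using primes. By independence, the expansion of $SS'$ converges absolutely in $L^1$. We bound its terms by (10).

First, $|\mathbb E[UG_0G_0']|\lesssim\varepsilon q$.

Second, (15) with $z=\varepsilon\sqrt q$ gives
$$\sum_j|\mathbb E[UD_jG_0']|+\sum_l|\mathbb E[UG_0D_l']|\lesssim\varepsilon^{1/2}q^{1/4}.$$

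Third,
$$\sum_{j,l}|\mathbb E[UD_jD_l']|\lesssim\sqrt\varepsilon\sum_{j,l}b_jb_l'\,\Lambda\Big(\frac{s_js_l'}{\sqrt\varepsilon}\Big)\lesssim\sqrt\varepsilon .$$
The last step uses $2b_jb_l'\le b_j^2+(b_l')^2$, followed by (14) in the other index.

Adding these bounds and dividing by $q$ gives $\|B_U\|\lesssim\alpha$. ∎

## Appendix C: Proof of Theorem 1

Suppose $\|W-W'\|_\square\le\varepsilon$, and let $U=W'-W$, so that $E=T_U$. For a unit function $\varphi$ with mean $m$, we have $PE\varphi=mw_U+B_U\varphi$. Proposition 2 gives
$$\|PE\varphi\|\lesssim\alpha+|m|\beta,\qquad|\langle\varphi,E\varphi\rangle|\le|m|\,\|E\|+\|PE\varphi\|\lesssim\alpha+|m|\beta. \tag{16}$$
Write $\Delta=|\lambda_i(W)-\lambda_i(W')|$. The following lemma is used for both theorems.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, if $|\lambda_i(W)|\ge g>0$, then*
$$\min\{g,\Delta\}\le C_1\big(\alpha+\kappa(g)\beta\big).$$

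*Proof.* For $k=1$, this follows from Weyl's inequality $\Delta\le\|E\|$ and Proposition 2.

Let $k\ge2$. Each $W_t=(1-t)W+tW'$ is a complexon, and $\lambda(t)=\lambda_i(W_t)$ is Lipschitz. We use Rellich's theorem [11, Ch. II §6 and Ch. VII §3]: in a self-adjoint family $T+tE$, an isolated eigenvalue of finite multiplicity splits locally into analytic branches with analytic unit eigenfunctions. Hence, at almost every $t$ with $\lambda(t)\ne0$,
$$\frac{d\lambda}{dt}=\langle\varphi,E\varphi\rangle$$
for some unit eigenfunction $\varphi$ of $T_{W_t}$ with eigenvalue $\lambda(t)$.

As long as $|\lambda(t)-\lambda(0)|\le g/2$, we have $|\lambda(t)|\ge g/2$. Then (2) gives $|\langle\varphi,1\rangle|\lesssim\kappa(g)$, and (16) bounds the derivative by a constant times $\alpha+\kappa(g)\beta$. Integrate up to $t=1$ or up to the first time that the displacement equals $g/2$, whichever comes first. ∎

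**Upper bounds.** Eigenvalues are invariant under relabeling, and the claimed bounds are continuous in $\varepsilon$. We may therefore use the labeled distance.

Weyl's inequality gives $\Delta\lesssim\varepsilon+\beta$, which settles $i=1$. For $i\ne1$, Proposition 1 also gives $\Delta\lesssim1/(d\sqrt k)$. Since $\min\{1/d,\varepsilon+\beta\}\le2\beta$, we obtain
$$\Delta\lesssim\min\{1/(d\sqrt k),\ \beta\}.$$
This settles $i=-1$ and the first two entries of (3).

Let $k\ge2$ and $\Delta>0$. The two eigenvalues cannot have opposite signs, so after exchanging $W$ and $W'$ we may assume $|\lambda_i(W)|\ge\Delta$. Lemma 2 with $g=\Delta$ gives
$$\Delta\lesssim\alpha+\frac\beta{d\,k^{1/4}\sqrt\Delta}.$$
Therefore
$$\Delta\lesssim\alpha+\Big(\frac\beta{d\,k^{1/4}}\Big)^{2/3}=\alpha+\frac{\varepsilon^{1/3}}{d\,k^{1/6}}.$$

**Lower bounds for $k=1$.** In Example 3, take $\mu=0$ and $\eta=\min\{\varepsilon,1/r\}$. Then $T_W=0$. Since $\nu\eta\le\sqrt{\eta/r}$, the fact stated there gives
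$$|\lambda_{\pm1}(W')|\gtrsim\sqrt{\eta/r}\asymp\min\{1/d,\beta\}.$$
This settles $i=-1$. The constant complexons $0$ and $\varepsilon$ give $\omega_{d,1}(\varepsilon)\ge\varepsilon$. This settles $i=1$, because $\varepsilon+\min\{1/d,\beta\}\asymp\varepsilon+\beta$.

**Lower bounds for $k\ge2$.** First take the dense example satisfying (5), with $a=0$ and the sign of $i$. Then $W\equiv1/2$, so $\lambda_{i_0}(W)=0$. Since $E1=0$ and $\|E\|\le1/8$, we have $|\lambda_{i_0}(W')|=\|E\|$. By (P1),
$$\omega_{d,i}(\varepsilon)\gtrsim\min\{1/(d\sqrt k),\ \alpha\}. \tag{17}$$

Next take Example 4 with
$$a=0,\qquad\eta=\tfrac14\min\{\varepsilon,1/k\},\qquad\mu=\max\{1/r,\ (4k\eta)^{1/3}\}.$$
These parameters are admissible, and $\tau\le1/(2\sqrt k)$. The matrix $M(0,0)$ is positive semidefinite of rank one, so $\lambda_{i_0}(W)=0$.

The quadratic form of $M(0,\tau)$ is $(Lx+y)^2+2\tau Lxz$. On the plane $z=Lx$ we have $|x|\le|z|$, and the form equals
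$$(z+y)^2+2\tau z^2\ge\frac\tau2(x^2+y^2+z^2).$$
Thus the second eigenvalue of $M(0,\tau)$ is at least $\tau/2$. At $(1/L,-1,-1)$ the form equals $-2\tau$, so the least eigenvalue is at most $-2\tau/3$.

By (7), $|\lambda_{i_0}(W')|\gtrsim\mu\tau/r$ for both signs. Also $\lambda_{\rm pad}\gtrsim\mu\tau/r$. Hence (P1) gives
$$\omega_{d,i}(\varepsilon)\gtrsim\frac{\mu\tau}r=\frac1r\sqrt{\frac\eta\mu}=\min\Big\{\sqrt{\frac\eta r},\ \frac{\eta^{1/3}}{r(4k)^{1/6}}\Big\}\gtrsim\min\Big\{\frac1{d\sqrt k},\ \beta,\ \frac{\varepsilon^{1/3}}{d\,k^{1/6}}\Big\}. \tag{18}$$
The right side of (3) is at most the sum of the right sides of (17) and (18). ∎

## Appendix D: Proof of Theorem 2

Put $\kappa=\kappa(\gamma)$ and $\mathcal E=\alpha+\kappa\beta$. It suffices to prove $\Omega_{d,i}(\varepsilon,\gamma)\asymp\mathcal E/\gamma$ under the assumption
$$\mathcal E\le\gamma/(2C_1). \tag{19}$$
Indeed, for larger $\varepsilon$ the upper bound is trivial. The lower bound then follows by decreasing $\varepsilon$ until equality holds in (19).

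Write $T=T_W$, $\lambda=\lambda_i(W)$ and $\lambda'=\lambda_i(W')$. Since $|\lambda|\ge\gamma$, Lemma 2 and (19) give
$$|\lambda'-\lambda|\le\gamma/2. \tag{20}$$

**Upper bound.** We refine the usual Davis–Kahan argument [12] by treating the constant direction separately. Let $Q$ be the projection onto $\varphi^\perp$. Let $R$ be the inverse of $T-\lambda'$ on $\varphi^\perp$, extended by $R\varphi=0$. By (20), $\|R\|\le2/\gamma$. From $(T-\lambda')\varphi'=-E\varphi'$ we obtain
$$\|Q\varphi'\|=\|RE\varphi'\|\le\frac2\gamma\|PE\varphi'\|+\|E\|\,\|R1\|. \tag{21}$$

We claim that
$$|\langle\varphi',1\rangle|\lesssim\kappa,\qquad\|R1\|\lesssim\kappa/\gamma. \tag{22}$$
Both bounds are immediate if $\kappa=1$, so let $k\ge2$ and $\kappa<1$. The first follows from (2) applied to $W'$, since $|\lambda'|\ge\gamma/2$.

For the second, take $u=R^21$. Then $\langle u,1\rangle=\|R1\|^2$ and $\|u\|\le2\|R1\|/\gamma$. Also $Tu=\lambda'u+R1$, so
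$$\frac{\|Tu\|}{|\lambda|}\le\frac32\|u\|+\frac{\|R1\|}\gamma\le\frac{4\|R1\|}\gamma .$$
Now (2) gives $\|R1\|^4\le36\kappa^2\|R1\|^2/\gamma^2$, which proves (22).

Substituting (16), (22) and Proposition 2 into (21) yields $\|Q\varphi'\|\lesssim\mathcal E/\gamma$. Finally, $\min_\pm\|\varphi\pm\varphi'\|\le\sqrt2\,\|Q\varphi'\|$.

**A test for the lower bound.** Let $\psi$ be a unit vector with $T\psi=0$. Then $\psi\perp\varphi$, and
$$\lambda'\langle\psi,\varphi'-\varphi\rangle=\langle E\psi,\varphi'\rangle=\langle E\psi,\varphi\rangle+\langle E\psi,\varphi'-\varphi\rangle .$$
This holds for either sign of $\varphi'$. Since $|\lambda'|\le|\lambda|+\|E\|$, we get
$$\min_\pm\|\varphi\pm\varphi'\|\ge\frac{|\langle E\psi,\varphi\rangle|}{|\lambda|+2\|E\|}. \tag{23}$$

**Case I: $k=1$.** In Example 3, take $\sqrt{\mu/r}=2e^2\gamma$ and $\eta=\min\{\varepsilon,1/r\}$. We have $\mu\le1/r$ if $c_0$ is small. Both nonzero eigenvalues of $T$ are then $\gamma$-separated and have modulus of order $\gamma$.

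Let $\psi$ be the normalized indicator of $A$. By (6) and the fact in Example 3,
$$T\psi=0,\qquad\|E\|\le2\sqrt{\eta/r},\qquad|\langle E\psi,\varphi\rangle|\gtrsim\sqrt{\eta/r}.$$
By (19), $\varepsilon\le\gamma\le1/r$. Thus $\eta=\varepsilon$ and $\mathcal E\asymp\beta$. Now (23) gives the lower bound of order $\mathcal E/\gamma$.

**Case II: $k\ge2$, the term $\alpha$.** Take the dense example satisfying (5), with $a=\operatorname{sgn}(i)\gamma/\sigma$. If $c_0$ is small, then $|a|\le1/16$ and $2\gamma\le\min\{1/2,\lambda_{\rm pad}\}$.

Before padding, the nonzero eigenvalues of $T$ are $1/2$ and $\operatorname{sgn}(i)\gamma$. The latter has eigenfunction $\xi$. By (P2), it becomes a $\gamma$-separated eigenvalue of index $i$. Since $\alpha\le\gamma\le1/d$, relations (5) and (23) give a lower bound of order $\alpha/\gamma$.

**Case III: $k\ge2$, the term $\kappa\beta$.** Let $K$ be a large absolute constant, and require $c_0\le1/(2K)$. Use Example 4 with
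$$\mu=\max\{1/r,\ Kr\sqrt k\,\gamma\},\qquad a=\operatorname{sgn}(i)\frac{6e^2r\gamma}\mu,\qquad\eta=\min\{\varepsilon,\mu^3/4\}.$$
Then $\mu\le1$ and $|a|\le6e^2/K\le1/4$.

The upper $2\times2$ block of $M(a,0)$ has determinant $aL^2$, and its largest eigenvalue lies in $[3L^2/4,3L^2]$. Its other eigenvalue therefore has the sign of $a$ and modulus in $[|a|/3,4|a|/3]$. By (7),
$$\gamma\le|\lambda_{i_0}(W)|\le30\gamma .$$
Both $\lambda_1(W)$ and $\lambda_{\rm pad}$ are at least a constant times $K\gamma$. We choose $K$ so that both exceed $31\gamma$, and apply (P2).

By (20), $0<|\lambda'|<31\gamma$, so $\lambda'$ is not an inserted eigenvalue. Thus $\varphi'$ is a unit eigenvector $(x,y,z)$ of $M(a,\tau)$. Its eigenvalue $\ell$ satisfies
$$0<|\ell|\lesssim r\gamma/\mu\le1/K,$$
so $|\ell|\le1/2$ for large $K$. The last two rows of (7) read
$$Lx=(\ell-1)y,\qquad L\tau x=\ell z .$$
They imply $|x|\le3|y|/2$ and $|z|\ge\tau|y|/(2|\ell|)$. Hence
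$$|z|\gtrsim\min\Big\{1,\frac\tau{|\ell|}\Big\}\gtrsim\min\Big\{1,\frac{\mu\tau}{r\gamma}\Big\}.$$

Our parameters satisfy $1/L\asymp\kappa$, so
$$\frac{\mu\tau}r=\min\Big\{\frac1L\sqrt{\frac\varepsilon r},\ \frac\mu{2r}\Big\}\gtrsim\min\{\kappa\beta,\gamma\}=\kappa\beta .$$
The third coordinate of $\varphi$ is zero. Therefore $\min_\pm\|\varphi\pm\varphi'\|\ge|z|\gtrsim\kappa\beta/\gamma$. Together with Case II, this completes the proof. ∎

## Appendix E: Proof of Proposition 3

Take a pair $W,W'$ used in the lower bounds, with $\varepsilon/2$ in place of $\varepsilon$. This changes the bounds only by a constant factor. Set all their components of dimension below $d$ equal to $1$.

Let $F_N$ have $N$ vertices and the complete $(d-1)$-skeleton. Include each $d$-simplex $\{j_1,\dots,j_r\}$ independently with probability $W'(j_1/N,\dots,j_r/N)$. Since $W'$ is a step function on intervals, $\mathbb EW_{F_N}\to W'$ in $L^1$. The lower-dimensional components converge to $1$ in $L^1$.

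For a product of $r$ vertex sets, the integral of $W_{F_N}-\mathbb EW_{F_N}$ is a sum of at most $N^r$ independent centered terms, each bounded by $r!/N^r$. By Hoeffding's inequality, its modulus exceeds a fixed $t>0$ with probability at most $2\exp(-c_{r,t}N^r)$, where $c_{r,t}>0$. There are $2^{rN}$ such products, and $r\ge2$. We can therefore choose complexes $F_N$ converging to $W'$ in labeled cut distance in every dimension.

By Proposition 2, $T_{W_{F_N}}\to T_{W'}$ in operator norm, so the eigenvalues converge. This transfers the lower bounds of Theorem 1.

In the examples for Theorem 2, $\lambda_i(W')\ne0$ by (20), so this eigenvalue is isolated. Unit eigenfunctions for $\lambda_i(W_{F_N})$ therefore approach its eigenspace. The lower bounds in Appendix D hold for every unit vector of that eigenspace, so they transfer as well. ∎
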